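# Universally Optimal Metric Forest Completion and Learning-Augmented Spanning Trees Beyond γ-Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In metric forest completion (MFC), a predicted forest with $t$ components on $n$ points must be extended to a light spanning tree using few distance queries. Veldt et al. (2026) proved an instance-specific approximation factor $\alpha\le 2$ for MFC, and a factor $\alpha\gamma$ for the minimum spanning tree (MST) problem, where $\gamma$ measures the quality of the prediction. We strengthen both guarantees. First, we give a deterministic $(1+\varepsilon)$-approximation for MFC that is *universally optimal*. On every weighted forest it matches, up to constant factors in $\varepsilon$ and in the number of queries, the best randomized algorithm designed for that forest. It uses two rounds of queries, and one round cannot suffice. Second, we remove the factor $\gamma$. With $O(q)$ queries, where $q\ge n$, we approximate the MST within $1+O(\eta/\sqrt q+\eta^2/q)$, where $\eta$ is the unknown number of MST edges missing from the prediction. We prove a matching lower bound.

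## 1 Introduction

In a general metric space, building a spanning tree within a constant factor of the minimum requires $\Omega(n^2)$ distance queries (Indyk, 1999). Predictions offer a way around this barrier. Veldt et al. (2025) proposed starting from a heuristically computed *initial forest* and connecting its $t$ components as cheaply as possible. They named this task metric forest completion and gave a 2.62-approximation with $O(nt)$ queries.

The strongest published guarantee that we know is due to Veldt et al. (2026). Their algorithm, MultiRepMFC, queries the pairs that touch a set $R$ of representatives. It is an $\alpha$-approximation for MFC, where $\alpha\le2$ depends on how well $R$ covers the components. It is also an $\alpha\gamma$-approximation for metric MST. They ask whether the worst-case factor 2 can be beaten in subquadratic time, whether general lower bounds exist, and whether other quality parameters can replace $\gamma$. Their instance-specific bound also suggests a finer question: for a *given* forest, what is the best guarantee any algorithm can have?

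**Our contributions: optimality for every forest, and a guarantee without $\gamma$.** We answer this finer question up to constants. Our algorithm PeelMFC returns a $(1+\varepsilon)$-approximate completion. Suppose that, for a given weighted forest, some randomized adaptive algorithm achieves a factor $1+\varepsilon/2^{14}$ with $q$ queries. Then PeelMFC makes $O(1+q)$ queries on that forest (Theorem 2). Its runtime is nearly linear in $n+q$.

The proof is a primal–dual argument. A peeling procedure decides how finely to search each region of the distance matrix. Wherever the procedure stops refining, we hide short edges that no algorithm can find cheaply.

This guarantee is much stronger than a bound in terms of $t$ and $\varepsilon$. It implies that $O(t^2/\varepsilon^2)$ queries always suffice, but the optimal number can be polynomially smaller. We give forests with $t^2/\varepsilon^2=\Theta(n^2)$ on which PeelMFC makes $O(n^{4/3})$ queries. On these forests every one-round method needs $\Omega(n^{5/3})$ queries, including MultiRepMFC with optimally chosen representatives (Proposition 9).

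Our second result addresses $\gamma$. A completion pays for every wrong edge in the prediction, however heavy. We give an algorithm that may discard predicted edges and that competes with all spanning trees at once. Against a tree with $\eta$ edges outside the prediction, it loses a factor $1+O(\eta/\sqrt q+\eta^2/q)$ (Theorem 10). Thus a prediction that misses $o(n)$ MST edges yields a $(1+o(1))$-approximate MST in $o(n^2)$ time, even when $\gamma$ is unbounded. The dependence on $\eta$ and $q$ is optimal (Theorem 12).

## 2 Preliminaries and Related Work

**Metric forest completion.** Let $(\mathcal X,d)$ be an $n$-point metric space accessed by distance queries. Write $w(F)$ for the total length of an edge set $F$, and $\tau$ for the weight of an MST. The initial forest has edge set $E_t$, trees $T_1,\dots,T_t$ on components $P_1,\dots,P_t$, and weight $W=w(E_t)$. A *cross pair* consists of two points in different components.

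A *completion* is a spanning tree containing $E_t$. Its $t-1$ new edges form a spanning tree of the *coarsened graph*, in which each component is contracted to a node. We write $\mathrm{OPT}(d)$, or $\mathrm{OPT}$, for the least weight of a completion, including $W$. The overlap $\gamma$ is $W$ divided by the largest weight that an MST places inside components.

**Existing MFC approximation.** For representatives $R=\bigcup_i R_i$ with $\emptyset\ne R_i\subseteq P_i$, Theorem 1 of Veldt et al. (2026) gives the factor
$$\alpha(R)=1+\frac1W\sum_{i=1}^t\max_{x\in P_i}\min_{r\in R_i}d(x,r)$$
with at most $n|R|$ queries. Their proof also establishes
$$\mathrm{OPT}\le\gamma\tau. \tag{1}$$

**The benchmark.** Let $H\supseteq E_t$ be a set of within-component pairs whose distances are already known. The default is $H=E_t$, which takes $n-t$ queries to read. Let $\delta$ be the shortest-path distance in $H$, with $\delta=\infty$ on cross pairs. Then $d\le\delta$, with equality on $H$.

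Let $\mathcal M(d)$ be the set of metrics $d'\ge d$ that agree with $d$ on $H$. A *competitor* is a randomized adaptive algorithm designed with full knowledge of $d$, $H$ and $E_t$. Define $Q^*(d,\varepsilon)$ as the infimum of all $q$ for which some competitor, on every $d'\in\mathcal M(d)$,

- makes at most $q$ queries in expectation, and
- returns a $(1+\varepsilon)$-approximate completion with probability at least $1/2$.

Any algorithm that works for all metrics with the given forest weights is a competitor. So matching $Q^*$ on every input implies optimality for every weighted forest.

**Other related work.** Universal optimality goes back to Garay et al. (1998) and was developed by Haeupler et al. (2021, 2024). There the graph topology is fixed and the weights vary. Here the weighted prediction is fixed and the other distances vary. Other work on MSTs with unreliable information considers uncertainty intervals (Erlebach et al., 2022) or corrupted distances (Bateni et al., 2024; Anand et al., 2026).

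Several of our ingredients are known. Searching different pairs of regions with nets of different precision appears in Arya and Mount (2016) and Höckendorff et al. (2026), for Euclidean and doubling spaces. Hidden short edges underlie the lower bounds of Indyk (1999) and Höckendorff et al. (2026). Bump perturbations are standard in Lipschitz optimization (see Bachoc et al., 2021). We also use a finite version of the dyadic cubes of Christ (1990), the degree peeling of Matula and Beck (1983), and the farthest-first traversal of Gonzalez (1985).

**Two standard tools.** If a tree $T$ contains $p\ge2$ points whose pairwise distances along $T$ are at least $r$, an Euler tour shows that
$$w(T)\ge pr/2. \tag{2}$$

**Lemma 1.** *Let $z$ be uniform on a finite set $Z$. Suppose each possible query "tests" at most one element of $Z$, and every query that does not test $z$ is answered from a table independent of $z$. Say that $z$ is found if some query tests it. If $q_Z$ counts the queries that test an element of $Z$, then $\Pr[z\text{ is found}]\le2\,\mathbb E[q_Z]/|Z|$.*

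*Proof.* Fix the algorithm's coins. When answered entirely from the table, it tests some $k$ distinct elements in a fixed order. The true run is identical until $z$ is tested. Hence $z$ is found with probability $k/|Z|$, while $\mathbb E[q_Z]\ge\big(k(k+1)/2+(|Z|-k)k\big)/|Z|\ge k/2$. ∎

We apply this lemma to one hidden variable at a time, conditioning on the others. In every lower bound we treat the output edges as additional queries.

## 3 A Universally Optimal MFC Algorithm

**Theorem 2.** *For $\varepsilon\in(0,1]$, the deterministic algorithm PeelMFC is a $(1+\varepsilon)$-approximation for MFC and a $(1+\varepsilon)\gamma$-approximation for metric MST. Given the weights of $H$, on every input it makes*
$$O\big(1+Q^*(d,\varepsilon/2^{14})\big)$$
*queries, in two rounds. For $H=E_t$, its additional runtime is $O((n+t^2)\log^2(n/\varepsilon))$ plus $O(1)$ per query.*

Assume $t\ge2$. If $W=0$, then $t=n$ and we query all pairs, which is optimal up to a constant by Lemma 7. Otherwise set
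$$h=W/t,\qquad s_k=h/4^k,\qquad K=\lceil\log_4(24n^2/\varepsilon)\rceil .$$
The terms in the following outline are defined in Sections 3.1 and 3.2.

> **Algorithm 1: PeelMFC$(\varepsilon)$**
> 1. Build the nets and cells of Lemma 3. This needs no queries.
> 2. *Round one.* Query all center edges. Let $U$ be the weight of the best completion using them, and set $\Delta=\varepsilon U/3$.
> 3. Build the candidate graph $\Gamma$.
> 4. Run the peeling procedure for $\lambda=s_1,s_2,\dots,s_K$, stopping at the first $\lambda$ with $8S(\lambda)\le\Delta$.
> 5. *Round two.* Query the new pairs in the plan for this $\lambda$.
> 6. Return the best completion that uses only queried pairs.

### 3.1 Cells and the candidate graph

**Lemma 3.** *There are sets $N_0\subseteq\dots\subseteq N_K\subseteq\mathcal X$ with $|N_0|\le4t$, and maps $\pi_k\colon\mathcal X\to N_k$, such that for all $x$ and $k$:*

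*(a) $\delta(x,\pi_k(x))\le s_k$;*

*(b) if $a\in N_k$ and $\delta(x,a)<s_k/8$, then $\pi_k(x)=a$;*

*(c) $\pi_0(\pi_k(x))=\pi_0(x)$.*

*Proof.* Starting from $N_{-1}=\emptyset$, extend $N_{k-1}$ to a maximal set $N_k$ with pairwise $\delta$-distances above $3s_k/4$. By (2), $|N_0|\le t+2W/(3h/4)\le4t$. Let $\pi_{K+1}$ be the identity. Let $\pi_k(x)$ be the point of $N_k$ that is $\delta$-nearest to $\pi_{k+1}(x)$, with a fixed rule for ties.

Part (a) follows by downward induction, since $s_{k+1}+3s_k/4=s_k$. In (b), the point $\pi_{k+1}(x)$ is at distance less than $s_k/8+s_k/4=3s_k/8$ from $a$. Thus $a$ is its unique nearest point in $N_k$. Finally, $\pi_0(x)$ is determined by $\pi_k(x)$, and $\pi_k$ fixes $N_k$ by (b). This gives (c). ∎

A *cell* is a set $\pi_0^{-1}(a)$ with *center* $a\in N_0$. Each cell lies in one component. Two cells in different components define a *block*, namely the set of pairs with one point in each. The blocks partition the cross pairs. The *center edge* of a block joins its two centers.

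For a block $e$, let $D_k(e)$ be the set of its pairs with both ends in $N_k$. If $(x,y)\in e$, Lemma 3 gives
$$(\pi_k(x),\pi_k(y))\in D_k(e),\qquad |d(\pi_k(x),\pi_k(y))-d(x,y)|\le2s_k. \tag{3}$$
Round one makes at most $8t^2$ queries. By (3),
$$\mathrm{OPT}\le U\le\mathrm{OPT}+2h(t-1)\le3\,\mathrm{OPT}. \tag{4}$$

A block has *level* $\ell\in\{0,1,\dots\}$ if its center edge has length in $[2h\ell,2h(\ell+1))$. Every pair in such a block satisfies
$$2h(\ell-1)\le d(x,y)<2h(\ell+2). \tag{5}$$
Let $\Pi_\ell$ be the partition of the $t$ components into classes connected by blocks of level at most $\ell$. For $\ell<0$, all classes are singletons.

Let $\Gamma_\ell$ be the multigraph whose vertices are the classes of $\Pi_{\ell-2}$ and whose edges are the level-$\ell$ blocks joining different classes. The *candidate graph* $\Gamma$ is the disjoint union of the $\Gamma_\ell$, with isolated vertices omitted.

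**Lemma 4.** *Let $M^*$ be the new edges of an optimal completion. The blocks containing them are distinct edges of $\Gamma$ and form a forest in $\Gamma$.*

*Proof.* View $M^*$ as a spanning tree of the coarsened graph, and let $M_\ell$ be its edges in level-$\ell$ blocks. By (5), these have length at least $2h(\ell-1)$. A center edge of level at most $\ell-2$ is strictly shorter. By optimality, the path of $M^*$ between its ends therefore avoids $M_\ell$.

Hence each class of $\Pi_{\ell-2}$ lies in one connected component of $M^*\setminus M_\ell$. Since $M^*$ is a tree, contracting these classes creates no loop or cycle in $M_\ell$. ∎

### 3.2 Approximation analysis for fixed $\lambda$

Think of $\lambda\in\{s_1,\dots,s_K\}$ as the price of one query. The *peeling procedure* starts from $\Gamma$ and performs the following step for $k=1,2,\dots$, until no edges remain.

1. Give each current edge $e$ the *capacity* $|D_k(e)|$.
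2. In a scratch copy, repeatedly delete a vertex whose edges to undeleted vertices have total capacity less than $s_k/\lambda$. Call the set $C_k$ of surviving vertices the *core*.
3. *Retire* each current edge $e$ with both ends in $C_k$, and set $k(e)=k$. Contract all these edges in the current graph.

No unretired edge becomes a loop. When $s_k=\lambda$, only isolated vertices are deleted, so the procedure ends by that step. It makes no queries. Its outputs are
$$\text{the plan }\ \bigcup_{e\in\Gamma}D_{k(e)-1}(e)\qquad\text{and the value }\ S(\lambda)=\sum_k s_k|C_k|.$$

**Lemma 5.** *(a) The plan contains at most $4S(\lambda)/\lambda$ pairs besides center edges.*

*(b) Some completion using only pairs of the plan has weight at most $\mathrm{OPT}+8S(\lambda)$.*

*(c) $S(\lambda)\le\lambda n^2$.*

*Proof.* (a) Blocks retired at step 1 contribute only center edges. Let $e$ be retired at step $k\ge2$. At step $k-1$ it was not retired, so one of its ends was deleted. Charge $|D_{k-1}(e)|$ to the end that was deleted first.

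That vertex was not contracted at step $k-1$. It is therefore still an end of $e$ at step $k$, and so belongs to $C_k$. By the deletion rule, the edges retired at step $k$ charge it less than $s_{k-1}/\lambda=4s_k/\lambda$ in total. Now sum over $C_k$ and over $k$.

(b) Replace each edge $(x,y)\in M^*$, lying in a block $e$, by its image under $\pi_{k(e)-1}$. The result is a completion. By (3), each replacement adds at most $8s_{k(e)}$.

Let $a_k$ count the blocks of $M^*$ retired at step $k$. These blocks form a forest by Lemma 4. Hence $\sum_{k\le j}a_k$ is at most the number of vertices lost to contraction in steps $1,\dots,j$, which is at most $\sum_{k\le j}|C_k|$. This holds for every $j$, and $s_k$ is decreasing. Summation by parts gives $\sum_k s_ka_k\le S(\lambda)$.

(c) Each vertex of $C_k$ has capacity at least $s_k/\lambda$ inside the core, so $s_k|C_k|\le2\lambda\sum_{e:k(e)=k}|D_k(e)|$. Sum over $k$ and use that blocks are disjoint. ∎

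By (c), $8S(s_K)\le\varepsilon h/3\le\Delta$, so line 4 of Algorithm 1 finds a price. By (b) and (4), the output has weight at most $\mathrm{OPT}+\Delta\le(1+\varepsilon)\mathrm{OPT}$. Together with (1), this proves both approximation factors in Theorem 2.

### 3.3 Tight instances near every input

The value $S(\lambda)$ bounds our error from above. We now show that it also bounds the error of every competitor from below.

**Lemma 6.** *Let $\lambda\in\{s_1,\dots,s_K\}$ and $S=S(\lambda)$. There is a distribution on metrics $d'\in\mathcal M(d)$ with $d'\le d+9h$ that has the following property. If an algorithm makes $q$ queries in expectation, and with probability at least $1/2$ returns a completion of $d'$-weight at most $\mathrm{OPT}(d')+S/64$, then*
$$q+t\ge\frac{S}{64\lambda}.$$

*Proof.* **Step 1: hiding places.** For each $k$, split $C_k$ by a cut that maximizes the capacity of the crossing core edges. Every vertex then has at least half of its core capacity on crossing edges. Call the vertices on the larger side the *hiders* of step $k$.

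For such a hider $v$, put $\sigma_v=s_k/8$. Let $Z_v$ be the union of the sets $D_k(e)$ over the crossing edges $e$ at $v$. Then
$$|Z_v|\ge s_k/(2\lambda)=4\sigma_v/\lambda. \tag{6}$$
Each block is used by at most one hider, because it is retired once and a crossing edge has only one hider end.

Every hider comes from a single graph $\Gamma_\ell$. Keep only the hiders whose level $\ell$ has one fixed parity, chosen so that
$$\sum_v\sigma_v\ge\frac12\cdot\frac12\cdot\frac S8=\frac S{32}. \tag{7}$$
Call the nonnegative integers of this parity *active*.

Choose $z_v\in Z_v$ uniformly and independently. The blocks chosen at step $k$ form disjoint stars in the graph where all earlier retired edges are contracted. Therefore the chosen blocks always form a forest in $\Gamma$.

For a hider $v$ of step $k$ and a pair $z=(a,a')\in Z_v$, define a bump on cross pairs by
$$f_z(x,y)=\max\{0,\ \sigma_v-\delta(x,a)-\delta(y,a'),\ \sigma_v-\delta(x,a')-\delta(y,a)\}.$$
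Say that $(x,y)$ *tests* $z$ if $f_z(x,y)>0$. In that case Lemma 3(b) gives $\{\pi_k(x),\pi_k(y)\}=\{a,a'\}$, and Lemma 3(c) puts $(x,y)$ in the block of $z$. Thus each pair tests at most one element of $\bigcup_vZ_v$, over all steps together.

Let $f=\max_vf_{z_v}$, with $f=0$ if there are no hiders. This function takes values in $[0,h]$ and is 1-Lipschitz in each argument with respect to $\delta$.

**Step 2: the metric.** For a cross pair $(x,y)$, let $b(x,y)=2h(\ell+2)$, where $\ell$ is the least active level at which their components share a class of $\Pi_\ell$. This is an ultrametric on the components, with values at least $4h$. Define
$$\varphi(x,y)=\begin{cases}\min\{\delta(x,y),h\}&\text{within a component,}\\ b(x,y)+h-f(x,y)&\text{on cross pairs,}\end{cases}\qquad d'=\max\{d,\varphi\}.$$
The function $\varphi$ satisfies the triangle inequality:

- Within one component, it is a truncated metric.
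- If $x,x'$ share a component that does not contain $y$, then $|\varphi(x,y)-\varphi(x',y)|=|f(x,y)-f(x',y)|\le\varphi(x,x')\le h\le\varphi(x,y)$.
- If $x,y,u$ lie in three different components, then $\varphi(x,u)\le\max\{b(x,y),b(y,u)\}+h\le b(x,y)+b(y,u)\le\varphi(x,y)+\varphi(y,u)$.

So $d'$, a maximum of two metrics, is a metric. On $H$ we have $\varphi\le\delta=d$, and hence $d'\in\mathcal M(d)$. For a pair in a level-$\ell$ block, (5) gives $b\le2h(\ell+3)\le d+8h$. It follows that $d'\le d+9h$ everywhere.

**Step 3: each missed bump costs its depth.** Let $B$ be the weight of an MST of the coarsened graph under $b+h$. We build a completion by going through the active levels in increasing order.

At the start of level $\ell$, the connected classes are those of $\Pi_{\ell-2}$. First add the chosen pairs $z_v$ of level $\ell$, which form a forest on these classes. Then add center edges of level at most $\ell$, avoiding cycles, until the classes are those of $\Pi_\ell$.

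Each edge added at this level has $b=2h(\ell+2)$, so the whole construction is a run of Kruskal's algorithm for $b+h$. By (5), each such edge has $d<b\le\varphi$, and so $d'=b+h-f$ on it. Since $f(z_v)\ge\sigma_v$, we obtain
$$\mathrm{OPT}(d')\le W+B-\sum_v\sigma_v .$$

All pairs that test $z_v$ join the same two components, so a completion contains at most one of them. Output edges count as queries, and $d'\ge b+h-f$ on cross pairs. The algorithm's output therefore has weight at least $W+B-\sum_{v:\,z_v\text{ found}}\sigma_v$. Its excess over $\mathrm{OPT}(d')$ is at least $\sum_{v:\,z_v\text{ not found}}\sigma_v$.

**Step 4: counting queries.** A query that does not test $z_v$ is answered as if that bump were absent. Let $q_v$ count the queries that test elements of $Z_v$. By Step 1, $\sum_v\mathbb E[q_v]\le q+t$. Lemma 1 and (6) give
$$\mathbb E\Big[\sum_{v:\,z_v\text{ found}}\sigma_v\Big]\le\sum_v\frac{2\sigma_v\mathbb E[q_v]}{|Z_v|}\le\frac{\lambda(q+t)}2 .$$
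By Step 3 and (7), the sum inside the expectation is at least $S/64$ with probability at least $1/2$. Thus $S/128\le\lambda(q+t)/2$. ∎

The next lemma pays for round one.

**Lemma 7.** *For every input with $t\ge2$ and every $\varepsilon'\le1/8$, we have $t^2\le48\,(Q^*(d,\varepsilon')+t)$.*

*Proof.* Let $D$ be the larger of $W$ and the diameter of $d$. Each of the first $\lceil t/2\rceil$ components independently picks a uniform partner among the other $\lfloor t/2\rfloor$. Keep $d$ within components. Set cross distances to $D$ between partners and to $2D$ otherwise. This gives a metric in $\mathcal M(d)$. Its optimum is at most $2Dt$ and uses all partner links.

Each missed link costs $D$, so a $(1+\varepsilon')$-approximation must find at least $t/4$ links. For a competitor making $q$ expected queries, Lemma 1 gives $t/8\le2(q+t)/\lfloor t/2\rfloor$. Finally, $\lfloor t/2\rfloor\ge t/3$. ∎

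### 3.4 Query complexity and runtime analysis

*Proof of Theorem 2.* It remains to bound the queries and the runtime. Put $\varepsilon'=\varepsilon/2^{14}$ and $Q^*=Q^*(d,\varepsilon')$. By Lemma 7, round one makes at most $384(Q^*+t)$ queries.

Let $\lambda$ be the selected price. If $\lambda=s_1$, every edge is retired at step 1, so round two is empty. Otherwise the price $4\lambda$ was rejected, which means $S(4\lambda)>\Delta/8$.

Apply Lemma 6 at price $4\lambda$. Its metrics satisfy $\mathrm{OPT}(d')\le\mathrm{OPT}+9W\le10U=30\Delta/\varepsilon$. A $(1+\varepsilon')$-approximation on such a metric has excess at most
$$30\Delta/2^{14}<\Delta/512<S(4\lambda)/64 .$$
Hence $Q^*+t\ge S(4\lambda)/(256\lambda)\ge\Delta/(2048\lambda)$. By Lemma 5(a), the number of queries in round two is at most
$$4S(\lambda)/\lambda\le\Delta/(2\lambda)\le1024(Q^*+t).$$
Lemma 7 also implies $t\le\max\{96,Q^*\}$. The total is therefore $O(1+Q^*)$.

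For the runtime, let $H=E_t$. A centroid decomposition of the forest supports marking a point, and finding the $\delta$-nearest marked point, in $O(\log n)$ time. All nets and maps thus take $O(Kn\log n)$ time. Sorting and union–find build $\Gamma$ in $O(t^2\log t)$ time. There are at most $K^2$ peeling steps over all prices, and each takes $O(t^2)$ time. Finally, we keep the shortest queried pair between each two components and run Prim's algorithm in $O(t^2)$ time. ∎

Any method for MFC now gives a query bound for PeelMFC, by serving as a competitor.

**Corollary 8.** *(a) If the trees other than the heaviest have total weight $\beta W$, then PeelMFC makes $O(t^2/\varepsilon+\beta t^2/\varepsilon^2)$ queries.*

*(b) If $H$ contains all within-component pairs, then PeelMFC makes $O(n|R|)$ queries for every $R$ with $\alpha(R)\le1+\varepsilon/2^{14}$.*

*Proof.* (a) We may assume $W>0$. Let $r=\varepsilon'W/(2t)$, and let $R_i\subseteq P_i$ be a maximal set with pairwise $\delta$-distances above $r$. By (2), $|R_i|\le1+2w(T_i)/r$. A competitor that queries all cross pairs of $\bigcup_iR_i$ has excess at most $2r(t-1)\le\varepsilon'W$. There are $O(t/\varepsilon)$ such points, of which $O(t+\beta t/\varepsilon)$ lie outside the heaviest tree. Multiplying these two counts gives the bound.

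(b) The value $\alpha(R)$ is the same for all metrics in $\mathcal M(d)$, so MultiRepMFC$(R)$ is a competitor. ∎

**One round is not enough.** Call an algorithm *one-round* if it fixes its cross queries before seeing any cross distance. All variants of MultiRepMFC in Veldt et al. (2026) are of this kind.

**Proposition 9.** *There are weighted forests with $t=\Theta(n^{2/3})$, and values $\varepsilon=\Theta(n^{-1/3})$, for which PeelMFC makes $O(n^{4/3})$ queries on every consistent metric. On these forests, every one-round $(1+\varepsilon)$-approximation with success probability at least $1/2$ needs $\Omega(n^{5/3})$ expected queries.*

*Proof.* Let $k\ge4$. One tree has a hub joined to points $u_1,\dots,u_k$ by edges of lengths $1,\dots,k$. Each $u_i$ carries $k^2$ leaves on edges of length $1/k$. The other components are $k^2$ singletons. Then $n=\Theta(k^3)$ and $W\le2k^2$. Take $\varepsilon=1/(8k)$.

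For the upper bound we describe a competitor. Let $D=2^{17}+1$. For each singleton $y$, query its distance to every point other than the leaves. Then query its distance to the leaves of each $u_i$ with $d(y,u_i)\le D$. Since $d(u_i,u_j)\ge|i-j|$, at most $2D+1$ indices qualify for each $y$. The total is $O(k^4)$ queries.

An unqueried pair from $y$ to a leaf of $u_i$ has length at least $D-1$. Replacing it by $(y,u_i)$ adds at most $1/k=(D-1)\varepsilon/2^{14}$. So the competitor achieves a factor $1+\varepsilon/2^{14}$, and Theorem 2 applies.

For the lower bound, give the large component its tree metric $\delta$. Suppose the algorithm makes $q$ expected queries. For some $i$, at most $q/k$ of them, in expectation, join a singleton to a leaf of $u_i$.

Place the singletons at mutual distance 2. Each singleton $y$ independently picks a uniform leaf $z_y$ of $u_i$. Set $d(y,z_y)=2-1/k$, and set $d(y,x)=2+\delta(u_i,x)$ for every other point $x$ of the large component. Each function $d(y,\cdot)$ is 1-Lipschitz on that component and is at least $\max\{1,\delta(u_i,\cdot)\}$. Any two of these functions differ by at most $2/k$. Hence $d$ is a metric.

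The optimum is at most $4k^2$, and each missed pair $(y,z_y)$ costs at least $1/k$. Success therefore requires finding $k^2/2$ of these pairs. Lemma 1 gives $k^2/4\le2(q/k+k^2)/k^2$, so $q=\Omega(k^5)$. ∎

## 4 Repairing the Initial Forest

We return to the metric MST problem, where the output may omit predicted edges. Throughout this section $H=E_t$.

A *farthest-first traversal* starts from any point and repeatedly selects a point farthest from those already selected. If its current covering radius is $r>0$, then the selected points and the next one are pairwise at distance at least $r$.

> **Algorithm 2: Repair$(q)$**
> 1. Query the edges of $E_t$.
> 2. Select $m=\lceil\sqrt q\rceil$ points by farthest-first traversal under $\delta$, and query all pairs among them.
> 3. Run a *stage* for each $p=t,2t,4t,\dots$ below $n$, and then for $p=n$. Abort this line once it has used $7q$ queries.
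>    - Let $F_p$ consist of the $n-p$ lightest edges of $E_t$, and let $W_p=w(F_p)$. Form a set $R_p$ with one point from each of its $p$ components.
>    - Select centers from $R_p$ by farthest-first traversal under $d$, querying each center against all of $R_p$. Stop when the covering radius is at most $W_p/p$ or there are $\lceil q/p\rceil$ centers.
> 4. Return an MST $\hat T$ of the graph of queried pairs.

**Theorem 10.** *For an integer $q$ with $n\le q\le n^2$, Repair$(q)$ makes at most $9q$ queries and takes $O(n\sqrt q)$ additional time. For every spanning tree $T$, with $\eta=|T\setminus E_t|$,*
$$w(\hat T)\le\Big(1+\frac{16\eta}{\sqrt q}+\frac{16\eta^2}{q}\Big)\,w(T).$$

*Proof.* Lines 1 and 2 make at most $q$ queries each. Line 2 takes $O(n)$ time per selected point. The remaining work takes $O(q+n\log n)$ time.

The forest $T\cap E_t$ has $\eta+1\ge t$ components. We consider two cases.

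*Case $\eta\le\sqrt q/2$.* If $m=n$, all pairs are queried. Otherwise let $r$ be the covering radius in line 2. There are $m+1$ points with pairwise $\delta$-distances at least $r$. Applying (2) in each component of $T\cap E_t$ gives $w(T)\ge(m-\eta)r/2\ge mr/4$. In particular, $r$ is finite.

Take an edge $(x,y)\in T\setminus E_t$, and let $a,a'$ be selected points within $\delta$-distance $r$ of $x,y$ respectively. Replace $(x,y)$ by the forest path from $x$ to $a$, the edge $(a,a')$, and the forest path from $a'$ to $y$. This adds at most $4r$ to the weight. Doing so for all $\eta$ edges gives a connected spanning graph of queried pairs. Its weight is at most $w(T)+4r\eta\le(1+16\eta/\sqrt q)\,w(T)$.

*Case $\eta>\sqrt q/2$.* We first show that any completed stage $p$ guarantees
$$w(\hat T)\le2W_p+2\tau+2\tau p^2/q. \tag{8}$$
Let $r$ be the final covering radius of the stage. Either $r\le W_p/p$, or the stage selected $\lceil q/p\rceil$ centers. In the latter case, (2) applied to an MST gives $r\le2\tau p/q$.

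Take $F_p$, join each point of $R_p$ to its nearest center, and add an MST of the centers. The last tree weighs at most $2\tau$, by shortcutting an Euler tour. All these pairs were queried, and their total weight is at most $W_p+pr+2\tau$. This proves (8).

Let $p^*$ be the first stage with $W_p\le\tau p^2/q$. It exists because $W_n=0$. We claim that all stages through $p^*$ are completed.

In a stage $p<p^*$, the centers are pairwise more than $W_p/p$ apart. By (2), there are at most $1+2\tau p/W_p$ of them, so the stage makes at most $p+2\tau p^2/W_p$ queries. Over these stages, the quantity $\tau p^2/W_p$ stays below $q$ and at least quadruples each time. Stage $p^*$ makes at most $p^*+q$ queries, and the values of $p$ sum to at most $3n$. The total is at most $3n+8q/3+q<7q$, which proves the claim.

Now let $p$ be the first stage value with $p\ge\eta+1$. Since $t\le\eta+1$ and $\eta\ge1$, we have $p\le2\eta$. Since $T\cap E_t$ has at least $n-p$ edges, we have $W_p\le w(T)$.

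- If $p\le p^*$, then (8) gives $w(\hat T)\le2w(T)+2\tau+8\tau\eta^2/q$.
- If $p>p^*$, then (8) at stage $p^*$ gives $w(\hat T)\le2\tau+16\tau\eta^2/q$.

Both bounds are at most $(4+16\eta^2/q)\,w(T)$. This suffices because $16\eta/\sqrt q>8$. ∎

**Corollary 11.** *Let $F\subseteq E_t$ be any subforest, with $t_F$ components on $\mathcal X$ and overlap $\gamma_F$. Then Repair$(q)$ approximates the MST within a factor*
$$\gamma_F\big(1+16t_F/\sqrt q+16t_F^2/q\big).$$

*Proof.* Apply Theorem 10 to an optimal completion of $F$, and use (1). ∎

With $F=E_t$ and $q=nt$, the factor $2\gamma$ of Veldt et al. (2026) becomes $(1+O(\sqrt{t/n}))\gamma$ for the same order of queries.

The gain can be far larger. Take the points $1,\dots,n$ on a line, and let $k=\lfloor n^{1/3}\rfloor$. Predict the path on the first $n-k$ points, with the last $k$ points attached to point 1. The only completion is worse than the MST by a factor $\gamma=\Theta(n^{1/3})$. Here $\eta=k$, so Theorem 10 gives a factor $1+O(n^{-1/6})$ with $O(n)$ queries.

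**Tight instances.** Both error terms in Theorem 10 are necessary, even when the prediction is a spanning tree and $\eta$ is known.

**Theorem 12.** *There is a constant $c>0$ such that the following holds whenever $n\le q\le cn^2$ and $1\le\eta<n$. For every randomized algorithm making at most $q$ expected queries, there is an instance whose predicted tree misses at most $\eta$ edges of an MST, and on which the expected approximation ratio is at least $1+c(\eta/\sqrt q+\eta^2/q)$.*

*Proof.* The prediction is a star centered at a point $o$. Points not otherwise specified are copies of $o$. We use zero distances for convenience. Adding a tiny constant to all distances between distinct points preserves the MSTs and changes the ratios arbitrarily little. Counting output edges, the algorithm makes at most $2q$ expected queries.

*Case $\eta<12\sqrt q$.* Let $m$ be a multiple of $\eta$ in $[12\sqrt q,24\sqrt q]$. Take disjoint sets $A_1,\dots,A_\eta$ of size $m/\eta$, and a further set $B$ of size $m$, none containing $o$. They fit when $c$ is small. Set all distances among these points and $o$ to 2, except for one independent uniform pair in each $A_i\times B$, which has distance 1.

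Some MST consists of the $\eta$ hidden pairs together with star edges, and it weighs at most $4m$. By Lemma 1, the expected number of hidden pairs found is at most $4q\eta/m^2\le\eta/2$. Each missed pair costs 1. So on some instance the expected ratio is at least $1+\eta/(8m)\ge1+\eta/(192\sqrt q)$.

*Case $\eta\ge12\sqrt q$.* Give $o$ and $\eta$ other points independent uniform colors from a set of size $L=\lceil16q/\eta\rceil\le17q/\eta$. Two of these points are at distance 0 if their colors agree, and at distance 1 otherwise. An MST weighs less than $L$, and some MST has at most $\eta$ edges outside the star.

Apply Lemma 1 to the color of one point, conditioning on the other colors. A query involving that point tests the color of its other end. Each query concerns at most two colored points, so the expected number of points whose color is found is at most $8q/L\le\eta/2$.

If a point's color is not found, then some output edge of length 1 leaves that point together with its copies. Each edge is counted at most twice, so the expected output weight is at least $\eta/4$. On some instance the expected ratio is therefore at least $\eta/(4L)\ge\eta^2/(68q)\ge1+\eta^2/(136q)$.

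In each case the term obtained dominates the other term up to a constant. ∎

## 5 Conclusions and Discussion

We have replaced the instance-specific factor $\alpha$ for MFC by a guarantee that is optimal, up to constants, for every weighted forest. For metric MST, we have replaced the factor $\gamma$ by an optimal function of the query budget and the number of edges missing from the prediction.

Our results are theoretical. We have not optimized the constants or run experiments, so MultiRepMFC may still be preferable at practical sizes. It remains open how far the factor $2^{14}$ in Theorem 2 can be reduced. It is also open whether universal optimality can be achieved when predicted edges may be discarded.

## References

- A. Anand, A. Gupta, R. Jayaram, E. Lee, A. Vakilian. Approximating minimum spanning trees in metrics under semi-random corruptions. arXiv:2610.40594, 2026.
- S. Arya, D. Mount. A fast and simple algorithm for computing approximate Euclidean minimum spanning trees. SODA, 2016.
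- F. Bachoc, T. Cesari, S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977, 2021.
- M. Bateni, P. Dharangutte, R. Jayaram, C. Wang. Metric clustering and MST with strong and weak distance oracles. COLT, 2024.
- M. Christ. A T(b) theorem with remarks on analytic capacity and the Cauchy integral. *Colloq. Math.*, 1990.
- T. Erlebach, M. S. de Lima, N. Megow, J. Schlöter. Learning-augmented query policies for minimum spanning tree with uncertainty. arXiv:2206.15201, 2022.
- J. Garay, S. Kutten, D. Peleg. A sublinear time distributed algorithm for minimum-weight spanning trees. *SIAM J. Comput.*, 1998.
- T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.*, 1985.
- B. Haeupler, D. Wajc, G. Zuzic. Universally-optimal distributed algorithms for known topologies. STOC, 2021.
- B. Haeupler, R. Hladík, V. Rozhoň, R. Tarjan, J. Tětek. Universal optimality of Dijkstra via beyond-worst-case heaps. FOCS, 2024.
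- J. Höckendorff, F. Hommelsheim, C. Sohler, D. Yue. Tight bounds for $(1+\epsilon)$-approximation for minimum spanning trees in doubling metrics. arXiv:2607.13284, 2026.
- P. Indyk. Sublinear time algorithms for metric space problems. STOC, 1999.
- D. Matula, L. Beck. Smallest-last ordering and clustering and graph coloring algorithms. *J. ACM*, 1983.
- N. Veldt, T. Stanley, B. W. Priest, T. Steil, K. Iwabuchi, T. S. Jayram, G. Sanders. Approximate tree completion and learning-augmented algorithms for metric minimum spanning trees. arXiv:2502.12993, 2025.
- N. Veldt, T. Stanley, B. W. Priest, T. Steil, K. Iwabuchi, T. S. Jayram, G. J. Li, G. Sanders. Better learning-augmented spanning tree algorithms via metric forest completion. arXiv:2602.24232, 2026.
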